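# A Short Proof of a Corrected Expansion Theorem for Compressive Data Gathering in Clustered Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Li, Tao and Mao claim that $M=O(k\log(N/k))$ random walks on the cluster heads of an $N$-sensor network, combined with sampling at any rate $q$, produce a $(k,\varepsilon)$ unbalanced expander. The claim is false as stated, so it cannot be proved at full strength. We give a short proof of a corrected version. In their random geometric graph model, with their walk length and a growing number of clusters, the conclusion holds with high probability when $k\le N^{1-\delta}$, $kq\ge a$ and $(k-1)q\le A$. Here $0<\varepsilon<1$, $a,\delta>0$ and $A<\varepsilon/(1-\varepsilon)$ are constants. For $k=o(N)$, we also show that these restrictions are necessary, up to the values of the constants.

**INDEX TERMS** Compressive sensing, unbalanced expander graph, random walk, random geometric graph.

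## I. INTRODUCTION

Compressive data gathering saves energy by sending the sink a few sums of sensor readings. Sparse signals can be recovered from these sums by linear programming when the sensing matrix is the adjacency matrix of a good unbalanced expander [1]. It is therefore useful to know which routing schemes generate expanders.

Several works generate the rows by random walks. Cheraghchi *et al.* [2] obtained group testing matrices on graphs whose degrees are large compared with the sparsity and the mixing time. Xu *et al.* [3] studied $\ell_1$ recovery of sparse link data, and Zheng *et al.* [4] applied random walks to sensor networks. Li, Tao and Mao [5] added clustering and random sampling. Their Theorem 2, which asserts that the resulting matrix is an expander, is our subject. We know of no other published argument for it.

For matrices with independent Bernoulli entries, Abdalla [6] proved expansion with two Chernoff bounds and a union bound. He also used zero columns to bound the number of rows from below. We use both ideas, the first of which also appears in [5].

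This paper makes three contributions.

1) We show that Theorem 2 of [5] fails for $q=1$ and $\varepsilon<1/2$ as soon as $k\ge2$ and some cluster has two sensors.
2) We prove a corrected theorem on every connected graph, with explicit dependence on the degree ratio, the hitting time and the overlap between columns. One application of the Cauchy–Schwarz inequality replaces the product formulas of [5], its two classes of walks, and its analysis of how a set is spread over clusters. Neither a mixing-time condition nor independence between visits is needed.
3) For the geometric model of [5], with $k=o(N)$ and a growing number of clusters, we show that the corrected theorem covers the whole range where the claim is true, up to constants.

### A. OUTLINE OF THE PAPER

Section II collects definitions. Section III describes the scheme and states the results. Section IV gives a numerical example, and Section V concludes. The short proof is Appendix A. Appendix B proves the converse, and Appendix C supplies the background on geometric graphs.

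### B. NOTATION

There are $N$ sensors, $N_c\ge2$ nonempty clusters and $M$ measurements, and $1\le k\le N$. Logarithms are natural. Limits are taken as $N_c\to\infty$, and "with high probability" means with probability $1-o(1)$.

## II. PRELIMINARIES

### A. EXPANDER GRAPH

For a set $S$ of columns of a binary matrix, let $|E(S)|$ count the ones in those columns, and let $|N(S)|$ count the rows containing at least one of them. The matrix is a *$(k,\varepsilon)$ unbalanced expander* if it has no zero column and

$$|N(S)|\ge(1-\varepsilon)|E(S)|\qquad\text{whenever }|S|\le k.\tag{1}$$

This is the irregular form of expansion used in [5], where zero columns are also excluded. Every binary matrix satisfies (1) with $\varepsilon=1-1/k$, so the case of interest is a fixed $\varepsilon<1$.

### B. RANDOM WALKS

For simple random walk on a connected graph $G$ with $N_c$ vertices, let $P$ be the transition matrix and $\nu$ the stationary distribution. Let $H=hN_c$ be the largest expected hitting time of one vertex from another. Let $\sigma$ be the ratio of the largest degree to the smallest. Since $\nu$ is proportional to the degree,

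$$\nu(i)/\sigma\le 1/N_c\le\sigma\nu(i).\tag{2}$$

## III. DESIGN

### A. NETWORK MODEL

The vertices of $G$ are the cluster heads. In the *geometric model* of [5], the heads are independent uniform points of the unit square. Two heads are adjacent when their distance is at most $r_c=\sqrt{c\log N_c/(\pi N_c)}$, where $c>1$ is fixed. We allow arbitrary cluster sizes, determined before the walks begin.

**Lemma 1.** *In the geometric model, with high probability, $G$ is connected, $\sigma=O(1)$, $h=O(1)$, and every disc of radius $u\ge r_c$ contains $O(N_cu^2)$ heads. The constants depend only on $c$.*

This lemma takes the place of the visiting estimate that [5, eq. (19)] imports from [4]. Its substance is known: see Avin and Ercal [7] for large $c$, and Martinez-Arevalo and Mitsche [8] for every $c>1$ in the Poisson model. We prove it in Appendix C for completeness.

### B. THE SPARSE BINARY MATRIX

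The scheme runs $M$ independent walks of length $t$, that is, of $t-1$ hops. Every head starts $\lfloor M/N_c\rfloor$ walks, and the others start at independent uniform heads. Each walk samples each sensor of the clusters it visits once, independently, with probability $q\in(0,1]$. Row $m$ of the matrix $\mathbf B$ indicates the sensors sampled by walk $m$.

For a constant $C_t>0$, the length prescribed in [5], rounded up, is

$$t=\begin{cases}\lceil C_tN_c/(kq)\rceil,&N_c>k,\\[2pt] \lceil C_t/(1-(1-q)^{k/N_c})\rceil,&N_c\le k.\end{cases}\tag{3}$$

Since $qx/(1+qx)\le1-(1-q)^x\le qx$ for $x\ge1$, both cases satisfy

$$\frac{C_tN_c}{kq}\le t\le1+C_t\Big(1+\frac{N_c}{kq}\Big).\tag{4}$$

We use nothing else about $t$.

### C. CONNECTION BETWEEN THE MATRIX AND UNBALANCED EXPANDERS

Theorem 2 of [5] asserts that $M=O(k\log(N/k))$ such walks give a $(k,\varepsilon)$ expander for every $q$, with

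$$\varepsilon>1-\frac{1-\varepsilon'}{\beta(1+\varepsilon')},\qquad\varepsilon'>0,\quad0<\beta<1.$$

Taking $\varepsilon'$ small admits every $\varepsilon\in(0,1)$. This cannot hold.

**Proposition 1.** *If $q=1$ and some cluster has at least $b$ sensors, where $2\le b\le k$, then $\mathbf B$ is not a $(k,\varepsilon)$ expander for any $\varepsilon<1-1/b$, whatever $G$, $M$ and $t$ are.*

*Proof.* A set $S$ of $b$ sensors in that cluster has identical columns. Either they are zero, or $|N(S)|=|E(S)|/b>0$ violates (1). ∎

If all clusters are this large, we can choose the source of the first walk. Thus (1) fails even if zero columns are permitted.

Two steps of the argument in [5] break down. Its equations (21) and (22) treat visits to different heads as independent. Its equation (27) takes the number of clusters met by $S$ to be as large as possible, although the union bound ranges over all $S$.

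The missing parameter is the overlap between columns. Let $R$ be the set of sensors sampled by one walk started at a uniform head. Call $\lambda$ an *overlap bound of order $s$* if

$$\sum_{u\in S\setminus\{v\}}\Pr(u\in R\mid v\in R)\le\lambda\qquad\text{whenever }v\in S,\ |S|\le s.\tag{5}$$

The value $\lambda=(s-1)q$ is always valid, because the sampling coin of $u$ is independent of the event $v\in R$.

**Theorem 1.** *Let $G$ be connected, let $t$ be given by (3), let $\lambda$ be an overlap bound of order $s\ge1$, and let $0<\varepsilon'<1$. If*

$$M\ge\frac{12\sigma(1+\lambda)}{\varepsilon'^2}\Big(\frac1q+\frac{2hk}{C_t}\Big)\log N,\tag{6}$$

*then, with probability at least $1-2/N$, the matrix $\mathbf B$ is an $(s,\varepsilon)$ expander for every*

$$\varepsilon\ge1-\frac{1-\varepsilon'}{(1+\lambda)(1+\varepsilon')}.\tag{7}$$

Thus the threshold claimed in [5] reappears with $1+\lambda$ in place of $\beta$. For the geometric model we obtain the following.

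**Corollary 1.** *Fix $0<\varepsilon<1$, $0\le A<\varepsilon/(1-\varepsilon)$ and $a,\delta,C_t>0$. In the geometric model, suppose that $k\le N^{1-\delta}$ and $kq\ge a$. Take $t$ from (3) and $M=\lceil C_mk\log(N/k)\rceil$, where $C_m$ is a sufficiently large constant. Then $\mathbf B$ is a $(1+\lfloor A/q\rfloor,\varepsilon)$ expander with high probability. In particular, it is a $(k,\varepsilon)$ expander with high probability if $(k-1)q\le A$.*

*Proof.* Apply Theorem 1 with $s=1+\lfloor A/q\rfloor$ and $\lambda=A$. Since $1/(1+A)>1-\varepsilon$, a small constant $\varepsilon'$ satisfies (7). Condition (6) follows from Lemma 1, $1/q\le k/a$ and $\log N\le\delta^{-1}\log(N/k)$. ∎

None of these restrictions can be dropped.

**Theorem 2.** *Fix $0<\varepsilon<1$ and $C_m,C_t>0$. In the geometric model, let $k=o(N)$, take $t$ from (3), and let $M=\lceil C_mk\log(N/k)\rceil$. If the probability that $\mathbf B$ is a $(k,\varepsilon)$ expander stays bounded away from zero, then $kq=\Theta(1)$, and eventually $k\le N^{1-\delta}$ for some constant $\delta>0$.*

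Theorem 2 includes the case $N=N_c$, where every set has at most one sensor per cluster. Hence the restriction to evenly spread sets made in [5] does not rescue the claim.

Larger sampling rates are possible on the complete graph, where visits are close to independent, as [5] assumes.

**Corollary 2.** *Fix $\varepsilon,A,a,\delta$ as in Corollary 1. Let $G$ be complete, with at most $b$ sensors per cluster. Suppose that $k\le N^{1-\delta}$, $kq\ge a$ and $(b-1)q\le A$. For suitable constants $C_t$ and $C_m$, the same formulas for $t$ and $M$ give a $(k,\varepsilon)$ expander with probability at least $1-2/N$.*

*Proof.* Here $\sigma=1$ and $h<1$. By symmetry, a walk conditioned to visit one head visits any specified other head with probability at most $(t-1)/(N_c-1)$. Using (4) and $kq/N_c\le bq\le1+A$, we bound the sum in (5), for $s=k$, by

$$(b-1)q+kq\,\frac{t-1}{N_c-1}\le A+2C_t(2+A).$$

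Choose $C_t$ to make this less than $\varepsilon/(1-\varepsilon)$, and apply Theorem 1 as before. ∎

## IV. NUMERICAL EXAMPLE

One experiment in [5] uses $N=1000$, $k=60$, $q=0.5$ and about 100 clusters. With 100 clusters, some cluster contains a set $S$ of ten sensors. For all $M$ and $t$,

$$\frac{\mathbb E|N(S)|}{\mathbb E|E(S)|}=\frac{1-2^{-10}}{5}<0.2.$$

The loss of expansion is therefore substantial at practical sizes. This does not contradict the reconstruction experiments of [5], since good expansion is only a sufficient condition for recovery.

## V. CONCLUSION

The expansion theorem of [5] is false in general, and a corrected version has a short proof. In the geometric model with $N_c\to\infty$ and $k=o(N)$, the claim holds for some constants $\varepsilon<1$, $C_m$ and $C_t$ exactly when $kq=\Theta(1)$ and $k\le N^{1-\Omega(1)}$. We have not determined the best constants, and the converse does not treat $k=\Theta(N)$.

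## APPENDIX A: PROOF OF THEOREM 1

First we bound the expected column weights. By Markov's inequality, a walk reaches a given head in fewer than $2H$ hops with probability at least $1/2$. Cover these positions by $\lceil2H/t\rceil$ blocks of length $t$. If the walk starts from $\nu$, each block is a stationary walk of length $t$. Such a walk therefore visits the head with probability at least $1/(2\lceil2H/t\rceil)$. By (2) and (4), every sensor $v$ satisfies

$$\Pr(v\in R)\ge\frac{qt}{2\sigma(t+2H)}\ge\frac1{2\sigma(1/q+2hk/C_t)}.\tag{8}$$

Next, fix a nonempty $S$ with $|S|\le s$, and put $X=|R\cap S|$. Averaged over the $M$ walks, the source is uniform. Hence (6) and (8) give

$$\mathbb E|E(S)|=M\,\mathbb EX\ge6(1+\lambda)\varepsilon'^{-2}|S|\log N.\tag{9}$$

By (5), $\mathbb EX^2\le(1+\lambda)\mathbb EX$. The Cauchy–Schwarz inequality now yields

$$\mathbb E|N(S)|=M\Pr(X\ge1)\ge M\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{\mathbb E|E(S)|}{1+\lambda}.\tag{10}$$

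Finally, the rows are independent, so each column weight and each $|N(S)|$ is a sum of independent Bernoulli variables. For such a sum $Z$ with mean $\mu$, the Chernoff bounds are

$$\Pr\big(Z\ge(1+\varepsilon')\mu\big)\le e^{-\varepsilon'^2\mu/3},\qquad\Pr\big(Z\le(1-\varepsilon')\mu\big)\le e^{-\varepsilon'^2\mu/2}.$$

Apply the first to every column weight and the second to every $|N(S)|$. By (9) and (10), the total failure probability is at most

$$N\cdot N^{-2}+\sum_{j\ge1}N^jN^{-3j}\le2/N.$$

Outside this event, since $|E(S)|$ is a sum of column weights,

$$|N(S)|\ge\frac{1-\varepsilon'}{1+\lambda}\,\mathbb E|E(S)|\ge\frac{1-\varepsilon'}{(1+\lambda)(1+\varepsilon')}\,|E(S)|.$$

The first inequality, applied to singletons, also excludes zero columns. ∎

## APPENDIX B: PROOF OF THEOREM 2

Condition on a network satisfying Lemma 1. All estimates below are uniform over such networks. Put $\ell=\log(N/k)\to\infty$ and $\Lambda=1+(\log N_c)/\ell$.

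### 1) A bound on hitting probabilities

We use a form of the Kipnis–Varadhan inequality [9]. Let $T$ be the hitting time of a nonempty set $D$ of heads, and let $f=1$ on $D$. With inner products in $L^2(\nu)$,

$$\Pr\nolimits_\nu(T<t)\le e\big(\langle f,f\rangle+t\langle f,(I-P)f\rangle\big).\tag{11}$$

To prove this, put $\theta=t/(t+1)$ and $g(i)=\mathbb E_i\theta^T$. The form $Q(f_1,f_2)=\langle f_1,(I-\theta P)f_2\rangle$ is symmetric and positive definite. Since $(I-\theta P)g$ vanishes off $D$, while $f=g=1$ on $D$,

$$Q(f,g)=Q(g,g)=Q(1,g)=(1-\theta)\mathbb E_\nu\theta^T.$$

Expanding $Q(f-g,f-g)\ge0$ gives $\mathbb E_\nu\theta^T\le Q(f,f)/(1-\theta)$. As $\theta^t\ge1/e$, this proves (11).

### 2) Nearby sensors force $kq=O(\Lambda)$

Suppose that $kq/\Lambda\to\infty$ along a subsequence. Divide the unit square into $\lfloor\sqrt{N/k}\rfloor^2$ equal squares. The heads in one of them serve at least $k$ sensors. Let $S$ consist of $k$ of these sensors, and let $D$ be the set of their heads. Then $D$ lies within distance

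$$\rho=\max\{2\sqrt{k/N},\,r_c\}\to0$$

of the center $z$ of that square.

Put $L=\frac12\log(1/\rho)$. We use the logarithmic cutoff familiar from proofs of planar recurrence. At distance $u$ from $z$, let $f$ equal $1$ if $u\le\rho$, equal $0$ if $u\ge\sqrt\rho$, and equal $L^{-1}\log(\sqrt\rho/u)$ in between.

By Lemma 1 and (2), a disc of radius $u\ge r_c$ has $\nu$-measure $O(u^2)$. Thus $\langle f,f\rangle=O(\rho)$. Charging each edge to its endpoint nearer to $z$ gives

$$\langle f,(I-P)f\rangle\le\sum_{i:\,|i-z|<\sqrt\rho}\frac{\nu(i)\,r_c^2}{L^2\max\{|i-z|,\rho\}^2}=O(r_c^2/L)=O(\Lambda/N_c).$$

Indeed, the central disc and each of the $O(L)$ dyadic annuli contribute $O(r_c^2/L^2)$, and $1/L=O(1/\ell+1/\log N_c)$.

Write $\mu=\mathbb E|E(S)|$. From (2), (11) and (8),

$$\mathbb E|N(S)|=O\big(M\min\{1,\rho+t\Lambda/N_c\}\big),\qquad\mu=\Omega\Big(\frac{Mkqt}{t+N_c}\Big).$$

If $t>N_c$, the ratio $\mathbb E|N(S)|/\mu$ is $O(1/(kq))$. If $t\le N_c$, it is $O(\rho+\Lambda/(kq))$ by (4). In both cases it tends to zero. Markov's inequality therefore gives $|N(S)|<(1-\varepsilon)\mu/2$ with high probability.

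On the other hand, $|E(S)|$ is a sum of independent variables in $[0,k]$, so its variance is at most $k\mu$. Also $\mu=\Omega(M)$, by (4) and $kq\ge1$. Chebyshev's inequality gives

$$\Pr\big(|E(S)|<\mu/2\big)\le4k/\mu=O(1/\ell)\to0.$$

Thus (1) fails with high probability, a contradiction. Hence $kq=O(\Lambda)$.

### 3) Small expected weights force a zero column

Suppose that $q\le1/2$ and that the largest expected column weight is $o(\log N)$. Let $m_v$ count the walks visiting the cluster of $v$. By Markov's inequality, $N^{-1}\sum_vqm_v\le\frac14\log N$ with high probability.

Given the walks, the columns are independent, and column $v$ is zero with probability $(1-q)^{m_v}\ge e^{-2qm_v}$. On the event above, these probabilities sum to at least $\sqrt N$, by Jensen's inequality. A zero column then exists with conditional probability at least $1-e^{-\sqrt N}$.

### 4) Completion of the proof

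Suppose that $\ell=o(\log N)$ along a subsequence. Then $k=N^{1-o(1)}$, and part 2 gives $kq=O(\log N_c)$. Hence $q\to0$, and $t=O(N_c/(kq))$ by (4). By (2) and a union bound over the $t$ positions, every expected column weight is at most

$$Mq\sigma^2t/N_c=O(\ell)=o(\log N).$$

Part 3 gives a contradiction.

Therefore $\ell\ge\delta\log N$ eventually, for some $\delta>0$. It follows that $\Lambda=O(1)$, and so $kq=O(1)$.

Finally, if $kq\to0$ along a subsequence, then $q\to0$ and every expected column weight is at most $Mq=o(\log N)$. Part 3 again gives a contradiction. Thus $kq=\Theta(1)$. ∎

## APPENDIX C: PROOF OF LEMMA 1

Write $n=N_c$ and $r=r_c$. We combine the flow method of [7], [8] with a tessellation argument of the kind used in [10].

Tile the unit square by squares of side $\Theta(r)$. By a Chernoff bound and a union bound, with high probability each contains $O(\log n)$ heads. This proves the assertion about discs, and bounds all degrees by $O(\log n)$.

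### 1) Sparse cells are rare

Choose an integer $K>3$ with $c'=c(1-3/K)^2>1$, and put $r'=(1-3/K)r$. Divide the unit square into cells of side $w=1/\lceil K/r\rceil$. Call a cell *full* if it has at least $\alpha\log n$ heads, and *sparse* otherwise. The constant $\alpha>0$ is chosen below. Extend this pattern to the plane by repeated reflection in the sides of the square.

A *window* is a square of cells with side at most $Wr$, where $W$ is a sufficiently large constant depending on $K$. We claim that, with high probability,

$$\text{the sparse cells of every window have total area less than }\pi r'^2.\tag{12}$$

Up to periodicity, $O(n)$ windows meet no mirror line, $O(\sqrt n)$ meet one, and $O(1)$ meet two. They contain at most $j=1,2,4$ copies of any original cell, respectively. A window violating (12) thus contains copies of $J=\lceil\pi r'^2/(jw^2)\rceil=O(1)$ distinct sparse cells. There are $O(1)$ choices of these cells per window.

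The number $Y$ of heads in $J$ specified cells is binomial with mean at least $(c'/j)\log n$. For $\eta>0$, Markov's inequality applied to $e^{-\eta Y}$ gives

$$\Pr(Y\le J\alpha\log n)\le n^{\eta J\alpha-(1-e^{-\eta})c'/j}.$$

Choosing $\eta$ large and then $\alpha$ small makes this at most $n^{-c''/j}$, with $c''>1$. Hence (12) fails with probability

$$O\big(n^{1-c''}+n^{(1-c'')/2}+n^{-c''/4}\big)=o(1).$$

Assume (12) from now on.

### 2) Nearby full cells are joined by short chains

Call two cells *linked* if their distance is at most $r'$. Folding the plane back onto the unit square does not increase distances, and $r'+2\sqrt2w\le r$. So any two distinct heads in the originals of linked cells are adjacent.

By (12), every point is within $r'$ of a full cell. In particular, all degrees are at least $\alpha\log n-1$, which gives $\sigma=O(1)$.

Now take two full cells within distance $3r$. Surround them by $\lceil\pi r'^2/w^2\rceil$ consecutive concentric square frames, each $2K$ cells thick. These fit in one window, so by (12) some frame is entirely full.

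Let $U$ be the union of the full cells enclosed by this frame that cannot reach it by a chain of linked, enclosed full cells. Suppose that $U$ is nonempty. Consider the open half-disc of radius $r'$ above a highest point of $U$, and the one below a lowest point. The frame is thicker than $r'$, so every cell meeting either half-disc is in the frame or enclosed by it. Such a cell is linked to a cell of $U$ but is not part of $U$, so it must be sparse. The two half-discs have total area $\pi r'^2$, contradicting (12).

Thus $U$ is empty. The two given cells are joined by a chain of full cells within the window, and this chain has length $O(1)$.

### 3) Hitting times

We use three standard facts [11, Chs. 9 and 10]:

- Effective resistance is the least energy of a unit flow, and it satisfies the triangle inequality.
- The commute time of two vertices is their effective resistance times twice the number of edges.
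- Opposite corners of an $m\times m$ grid have effective resistance $O(\log m)$.

The last bound extends to any two grid vertices, since they can be joined by boundedly many edges and diagonals of subsquares.

Place a square grid with spacing between $r/2$ and $r$ on the unit square. Assign to every grid point and every head a full cell within distance $r'$. Use part 2 to join the cells of adjacent grid points, and to join the cell of each head to that of its nearest grid point. Fold these chains onto the unit square. In particular, $G$ is connected.

Given heads $x$ and $y$, take a unit flow of energy $O(\log n)$ between their nearest grid points. Route it along the chains, and extend it to the cells assigned to $x$ and $y$. Between consecutive distinct cells, divide the current equally among all the edges joining them, of which there are at least $(\alpha\log n)^2$. All heads of a cell receive equal shares, so flow is conserved.

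Each chain has length $O(1)$ and stays within $O(r)$ of its endpoints, so each edge of $G$ is used $O(1)$ times. By Cauchy–Schwarz, the routed flow has energy $O(\log n/\log^2n)$. Spreading the unit current from $x$ over its assigned cell, and collecting it at $y$, costs a further $O(1/\log n)$.

All effective resistances are therefore $O(1/\log n)$. Since $G$ has $O(n\log n)$ edges, $H=O(n)$. ∎
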